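# Size–Cancellation Trade-offs for B-Spline Networks on High-Dimensional Safety Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed B-spline networks and DeepONets represent a family of PDE solutions by combining parameter-dependent coefficients with one shared basis. Tensor-product B-splines need exponentially many control points in the state dimension, and it has been unclear whether a better basis, fixed or learned, avoids this cost. We answer this question in the uniform norm for the safety probabilities of $n$ diffusing agents. For Brownian agents with variable drift, fixed accuracy, and noise variance at most a small multiple of $1/\log n$, we prove that every expansion with $N$ terms whose absolute values sum to at most $\kappa$ satisfies $\log(2N)\log(2\kappa)=\Omega(n)$. Every basis needs $e^{\Omega(\sqrt n)}$ functions, and $e^{\Omega(n)}$ are needed to keep the convex hull property or to tolerate a fixed relative error in the coefficients. For horizons bounded away from zero and noise at least inverse polynomial in $n$, a sparse B-spline basis attains the whole trade-off up to a factor $\log n$ in the exponent. It does so up to a factor $n^{o(1)}$ for all bounded Lipschitz dynamics with a bounded number of neighbors per agent. We also show that factorized control points give polynomial size when the drifts are uncoupled, whatever the noise correlation, and that low-rank tensor formats can fail when the drifts are coupled. The main tool is a new inequality for the set disjointness matrix, whose two endpoints are the rank bounds underlying its classical and quantum communication complexity.

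## 1 Introduction

Many surrogates for parametric partial differential equations (PDEs) have two parts. A network maps the parameter to a list of coefficients, and these multiply basis functions of state and time. In the physics-informed deep B-spline network (PI-BSNet) of Wang et al. (2026), the basis consists of tensor-product B-splines and the coefficients are control points. This design suits safety-critical control, where the unknown is the probability that a stochastic system stays in a safe set. Boundary values are assigned through the control points. By the convex hull property, control points in $[0,1]$ also guarantee that every prediction is a probability.

The difficulty is dimension. With $\ell$ control points per axis, an $n$-dimensional system needs $\ell^{n+1}$ network outputs. Wang et al. (2026) leave high-dimensional problems open. They suggest hierarchical and non-uniform splines as possible remedies, and note that a learned basis, as in DeepONet (Lu et al., 2021), may be more expressive. Their approximation and generalization theorems do not say how large a basis must be to make the uniform error small. It is therefore unknown whether the exponential cost comes from the splines, from the convex hull property, or from sharing any basis across the family.

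**Contribution.** We show that the answer is governed by the amount of cancellation $\kappa$ in the expansion. For the $n$-agent version of the main example of Wang et al. (2026), at fixed uniform accuracy and noise variance at most a small multiple of $1/\log n$, we prove a **lower bound for every fixed or learned basis**. We then construct a **sparse B-spline basis that matches it up to a logarithm**, for horizons bounded away from zero and noise at least $1/n$. Together these give, for $\kappa\ge2$,

$$\log N\;\approx\;\max\Big\{\sqrt n,\ \frac{n}{\log\kappa}\Big\}.$$

Thus exponential size cannot be avoided under the convex hull property, and every substantial saving is paid for in numerical precision. Finally, we examine nonlinear decoders. For uncoupled drifts, **factorized control points have polynomial size** and keep the convex hull property. A monotone output activation cannot achieve size polynomial in the dimension and the inverse accuracy under shared noise, and low-rank tensor formats can fail under coupled drifts.

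## 2 Related Work

**Complexity of operator learning.** The error of a shared basis is bounded below by the Kolmogorov width of the solution family, or by its mean-square analogue. This gives algebraic lower bounds for transport problems in fixed dimension (Lanthaler et al., 2022; 2023). Exponential bounds are known for general classes of operators on infinite-dimensional inputs (Lanthaler & Stuart, 2023). Networks that take the state and parameter jointly can avoid the curse of dimensionality for Kolmogorov equations by emulating Monte Carlo sampling (Berner et al., 2020). In comparison, we study one explicit linear parabolic family and determine how the basis size grows with the state dimension.

**B-splines and tensor formats.** Wang et al. (2025) extend PI-BSNet to functional inputs and treat a multi-agent system whose safety probability is an exact product. Separable networks (Cho et al., 2023) and tensor trains for nearest-neighbor systems (Gelß et al., 2026) use more general low-rank structure. We give a positive result that needs no independence between agents, and a negative result that holds for every ordering of the variables.

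**Set disjointness.** Kashin et al. (2018) relate Kolmogorov widths to approximate matrix rank. The disjointness matrix has approximate nonnegative rank $e^{\Omega(n)}$, by the corruption bound of Razborov (1992); see Kol et al. (2014). Its approximate rank is $e^{\Omega(\sqrt n)}$ (Razborov, 2003; Sherstov, 2011). These known results are the endpoints of our Theorem A.1.

Closest to that theorem are the trade-offs between degree and weight for polynomials approximating OR (Servedio et al., 2012; Bogdanov & Williamson, 2017; Bogdanov et al., 2019). They require each term to depend on few variables, and they measure total coefficient weight. Our bound allows arbitrary rank-one terms and measures only pointwise cancellation. To our knowledge it is new between its endpoints. Its proof uses mixtures of product distributions, as in Bar-Yossef et al. (2004), and tensorizes a two-point inequality, as in Beckner (1975). Our upper bound uses the Chebyshev polynomials of approximate inclusion–exclusion (Linial & Nisan, 1990) and the grouping of variables from the degree–weight literature.

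## 3 Proposed Method

### 3.1 Problem Formulation

We consider $n\ge2$ agents with joint state $X(\tau)\in\mathbb R^n$ and dynamics

$$dX=b(X;u)\,d\tau+\sigma\,dW,\qquad X(0)=x\in[0,1]^n. \tag{1}$$

Here $u$ is the system parameter and $\sigma\in(0,1]$. The process $W$ is a Brownian motion whose covariance matrix $\Gamma$ has unit diagonal and may be singular. Agent $i$ fails when $X_i$ reaches $0$. The safety probability is

$$s_u(x,t)=\mathbb P\big(X_i(\tau)>0\ \text{ for all } i \text{ and all }\tau\in[0,t]\big). \tag{2}$$

It is the probabilistic solution of a convection–diffusion equation with discontinuous initial and boundary conditions (ICBCs) (Chern et al., 2021):

$$\begin{aligned}
\textbf{PDE:}\quad&\partial_ts=b\cdot\nabla s+\tfrac{\sigma^2}{2}\operatorname{tr}(\Gamma\nabla^2s),\qquad x\in(0,\infty)^n,\\
\textbf{ICBC:}\quad&s(x,0)=1,\qquad s(x,t)=0\ \text{ if some }x_i=0.
\end{aligned}$$

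Our proofs use only (2). The *model family* is

$$b(x;u)=-u,\qquad u\in[0,1]^n. \tag{3}$$

For one agent, $1-s_u$ is the recovery probability of Wang et al. (2026), up to a reflection and a change of units.

The jump in the ICBCs prevents uniform approximation by continuous functions near $t=0$. We therefore fix $t_0\in(0,1/2]$ and set $\Omega=[0,1]^n\times[t_0,1]$. A surrogate $\tilde s$ is *$\epsilon$-accurate* if $|\tilde s_u-s_u|\le\epsilon$ on $\Omega$ for every $u$. Logarithms are natural unless a base is shown.

### 3.2 Linear Decoders and Cancellation

**Definition 3.1.** A *linear decoder* of size $N$ is a surrogate

$$\tilde s_u(x,t)=\sum_{j=1}^Nc_j(u)\,\phi_j(x,t),$$

where $c_j$ and $\phi_j$ are arbitrary real functions. Its *cancellation* is

$$\kappa=\sup_u\ \sup_{(x,t)\in\Omega}\ \sum_{j=1}^N|c_j(u)\phi_j(x,t)|.$$

This covers PI-BSNet with any knots shared across parameters, hierarchical splines, reduced bases, and DeepONets with branch and trunk networks of any depth. Relative errors of size $\eta$ in the coefficients can change the output by $\eta\kappa$, so $\log\kappa$ measures the digits lost in forming the sum. B-splines with control points in $[0,1]$ have $\kappa\le1$.

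### 3.3 Sparse and Factorized B-Spline Networks

Let $B_1,\dots,B_\ell$ be the B-splines of degree $d\ge1$ on $[0,1]$ with clamped, equispaced knots. They are nonnegative and sum to one, and $B_1(0)=1$. Their Greville points $0=\xi_1<\dots<\xi_\ell=1$ satisfy

$$B_j(y)\ne0\ \Longrightarrow\ |y-\xi_j|\le h:=\frac{d+1}{\ell-d}. \tag{4}$$

**Sparse basis.** The basis of *interaction order* $m$ consists of the functions

$$\phi_{S,j,l}(x,t)=B_l(t)\prod_{i\in S}B_{j_i}(x_i)\prod_{i\notin S}\big(1-B_1(x_i)\big), \tag{5}$$

where $S\subset\{1,\dots,n\}$ has $m$ elements, $j\in\{2,\dots,\ell\}^S$, and $1\le l\le\ell$. There are at most $\ell(n\ell)^m$ of them. Each vanishes on every face $x_i=0$, so the Dirichlet condition holds exactly.

**Factorized control points.** Here the coefficient network outputs $Rn\ell^2$ numbers $c_{a,l,i,j}(u)$, and

$$\tilde s_u(x,t)=\frac1R\sum_{a=1}^R\sum_{l=1}^\ell B_l(t)\prod_{i=1}^n\Big(\sum_{j=1}^\ell c_{a,l,i,j}(u)B_j(x_i)\Big). \tag{6}$$

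This is a tensor-product spline whose control tensor is never formed. If the outputs lie in $[0,1]$, so do all $\ell^{n+1}$ control points. If the outputs with $j=1$ vanish, the Dirichlet condition holds exactly.

## 4 Theoretical Analysis

We first bound the size of every linear decoder, then show that the basis (5) nearly attains the bound, and finally turn to nonlinear decoders. The proofs are in Appendix A.

### 4.1 Lower Bound for Arbitrary Bases

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1/4$ and $\sigma^{-2}\ge16\log(3n/\epsilon)$, and let $\Gamma$ be arbitrary. Every $\epsilon$-accurate linear decoder for the model family satisfies*

$$\log\frac N\epsilon\cdot\log\frac{\min\{\kappa,N\}}\epsilon\ \ge\ c\,n\log\frac1\epsilon. \tag{7}$$

**Corollary 4.2.** *Under the conditions of Theorem 4.1:*

1. *Every basis has $N\ge\epsilon\exp\sqrt{cn\log(1/\epsilon)}$.*
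2. *If all $c_j$ and $\phi_j$ are nonnegative, then $N\ge\epsilon\exp(cn/2)$.*
3. *If the decoder stays $\epsilon$-accurate under all relative perturbations of its coefficients of size at most $\eta\in(0,1)$, then $N\ge\epsilon\exp\big(cn/\log(1/\eta)\big)$.*

Theorem 4.1 does not depend on the loss, the optimizer or the amount of data. It also holds with a single fixed safe set, so rescaling the domain by a boundary parameter does not affect it.

The noise condition has the order needed for the problem to be nontrivial. For independent agents, $s_u\le\big(1-2\Phi(-1/(\sigma\sqrt{t_0}))\big)^n$ on $\Omega$, where $\Phi$ is the normal distribution function. This tends to zero if $\sigma^{-2}\le t_0\log n$. In units where the noise and the maximal drift equal one, the condition asks for a domain side and a horizon of order $\log(n/\epsilon)$.

### 4.2 Matching B-Spline Construction

The upper bound holds for nonlinear interacting agents.

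**Assumption 4.3.** For every $u$ and $i$, the function $b_i(\cdot\,;u)$ is bounded by $1$ in absolute value and is $L$-Lipschitz in the maximum norm. It depends only on $x_i$ and at most $\Delta-1$ other coordinates.

The neighbors may change with $u$, and no regularity in $u$ is required. The model family has $\Delta=1$. Below, $\Lambda=\log(n/(\epsilon\sigma))$, and $C$ denotes constants depending only on $d,L,\Delta,t_0$.

**Theorem 4.4.** *Let Assumption 4.3 hold, let $0<\epsilon\le1/4$, and let $\Gamma$ be arbitrary. For each integer $1\le k\le n$ there is an $\epsilon$-accurate linear decoder in a basis (5) with*

$$\kappa\le\epsilon^{-6\sqrt k},\qquad \log N\le C\,G\,\frac n{\sqrt k}\,\Lambda\log\frac1\epsilon .$$

*Here $G=1$ if $\Delta=1$, and $G=\exp(C\Lambda/\log\Lambda)$ otherwise. The same basis serves all such drifts and all $\Gamma$. For $k=1$ the coefficients lie in $[0,1]$ and $\kappa\le1$.*

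For fixed $\epsilon$ and $\sigma\ge n^{-O(1)}$, we have $G\Lambda=n^{o(1)}$. Taking $k=n$, one spline space of dimension $\exp(n^{1/2+o(1)})$ then approximates the safety probabilities of all these systems. For the model family, the two theorems determine the whole trade-off.

**Corollary 4.5.** *Fix $0<\epsilon\le1/4$ and suppose $16\log(3n/\epsilon)\le\sigma^{-2}\le n^2$. Let $N^*(K)$ be the least size of an $\epsilon$-accurate linear decoder for the model family with cancellation at most $K$. There are constants $c',C'>0$, depending only on $\epsilon$ and $t_0$, such that for all large $n$ and all $K\ge2$,*

$$c'\max\Big\{\sqrt n,\frac n{\log K}\Big\}\ \le\ \log N^*(K)\ \le\ C'\max\Big\{\sqrt n,\frac n{\log K}\Big\}\log n .$$

At every level of cancellation, learning the basis can therefore improve $\log N$ over B-splines by at most a factor $O(\log n)$.

### 4.3 Nonlinear Decoders

For independent agents, $\log s_u$ is a sum of one-agent terms, so an exponential output activation escapes Theorem 4.1. One may hope that an activation, or a rational spline with learned weights, suffices in general. Both are instances of

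$$\tilde s_u(x,t)=\psi_u\!\left(\frac{\sum_{j=1}^Nc_j(u)\phi_j(x,t)}{\sum_{j=1}^Nw_j(u)\phi_j(x,t)}\right), \tag{8}$$

where the denominator is positive and each $\psi_u$ is monotone. Shared noise defeats this class.

**Theorem 4.6.** *Let $n=k^3$ with $k\ge2$. In the model family, divide the agents into $k$ equal groups, with identical noise within each group and independent noise between groups. If $\sigma^{-2}\ge4\log(2k)$ and $\epsilon\le1/(12k)$, every $\epsilon$-accurate decoder (8) has $N\ge2^{\Omega(n^{1/3})}$.*

No bound polynomial in $n$ and $1/\epsilon$ is thus possible for (8). The factorized decoder (6) does achieve one, under the following assumption.

**Assumption 4.7.** The parameter is $u\in[0,1]^n$, and $b_i$ depends only on $(x_i,u_i)$. It is bounded by $1$ in absolute value and is $L$-Lipschitz in each argument.

The agents may still be correlated through $\Gamma$. The families in Theorems 4.1 and 4.6 satisfy this assumption.

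**Theorem 4.8.** *Let Assumption 4.7 hold, let $0<\epsilon\le1/4$, and fix any $\Gamma$. There is an $\epsilon$-accurate decoder (6) with*

$$\ell\le C\big(n/(\epsilon\sigma)\big)^6,\qquad R\le Cn\Lambda/\epsilon^2 .$$

*Its coefficient network has one hidden layer of at most $n\ell$ ReLU units. Its control points lie in $[0,1]$, and the Dirichlet condition holds exactly.*

The proof is a sampling argument of the kind used for the star discrepancy (Heinrich et al., 2001). Together with Corollary 4.2, it shows an exponential saving from changing only the way the network produces the control points. The last theorem shows that the restriction to uncoupled drifts cannot simply be dropped, even for a single PDE.

**Theorem 4.9.** *For every large even $n$ there is a drift without parameters, satisfying Assumption 4.3 with $\Delta=4$ and $L=8$, with the following property. Let $0<\epsilon\le1/4$ and $\sigma^{-2}\ge64\log(6n/\epsilon)$, and let $\Gamma$ be arbitrary. Let $I$ be any set of agents with $n/3\le|I|\le2n/3$. If*

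$$\Big|s(x,\tfrac12)-\sum_{j=1}^Nf_j(x_I)g_j(x_{I^c})\Big|\le\epsilon,\qquad\sum_{j=1}^N|f_j(x_I)g_j(x_{I^c})|\le\kappa$$

*on $[0,1]^n$, then (7) holds with a smaller absolute constant.*

A canonical, tensor-train or binary hierarchical Tucker representation of rank $N$ has this form for some such $I$, whatever the ordering of the variables. The functions (5) are separable, so Theorem 4.4 bounds all these ranks from above. For fixed $\epsilon$ and $\sigma\ge1/n$ in the stated range, the required rank for this system is therefore $\exp(n^{1/2+o(1)})$. With nonnegative factors it is at least $e^{\Omega(n)}$.

## 5 Discussions

**Uniform error.** Our results concern the worst state and parameter, which is the quantity controlled by the generalization bound of Wang et al. (2026). They give no lower bound on the mean-square error under a prescribed test distribution.

**Representation and training.** The upper bounds establish existence. They do not bound the PDE residual or show that gradient descent finds the decoder. Theorem 4.4 counts basis functions, while Theorem 4.8 also bounds the coefficient network. Theorem 4.1 does not cover knots or coordinate maps that vary freely with $u$.

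**Constants.** The proof gives $c=3\cdot10^{-8}$, so (7) is an asymptotic statement. For a nonnegative partition of unity with coefficients in $[0,1]$, the standard random access code argument (Ambainis et al., 2002) gives a practical constant. In the notation of Appendix A.1, draw $y$ uniformly and draw an index $J$ with probabilities $\phi_j(x(y),1/2)$. Guessing $y_i=0$ with probability $c_J(e_i)$, where $e_i$ is the $i$th unit vector, errs with probability at most $4\epsilon/3$. Fano's inequality gives $\log_2N\ge(1-H_2(4\epsilon/3))n$, with $H_2$ the binary entropy. At $\epsilon=0.03$, this yields $N\ge2^{0.75n}$.

## 6 Conclusion

For the safety probabilities of Brownian agents with variable drift and small noise, we determined the size of the best shared basis at every level of cancellation, up to a logarithm in the exponent. Sparse B-splines attain this size, and their upper bound extends to nonlinear systems with boundedly many neighbors. The convex hull property forces exponential size on a linear decoder, but is compatible with polynomial size when the drifts are uncoupled and the control points are factorized. Open problems include removing the logarithmic gap and proving training guarantees for the factorized network.

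## A Proof of Theorems

### A.1 Lower Bound (Theorem 4.1 and Corollary 4.2)

For $y,v\in\{0,1\}^n$, let $D(y,v)=\prod_i(1-y_iv_i)$ be the disjointness matrix. We first prove the trade-off for $D$, and then find $D$ among the values of the safety probability.

**Theorem A.1.** *Let $n\ge1$ and $0<\epsilon\le1/3$. Suppose $M(y,v)=\sum_{j=1}^Nf_j(y)g_j(v)$, with real $f_j,g_j$, satisfies $|M-D|\le\epsilon$ and $\sum_j|f_j(y)g_j(v)|\le\kappa$ for all $y,v$. Then (7) holds with the constant $4\cdot10^{-8}$.*

The idea is to average $M$ over inputs in which each coordinate has $y_i=v_i=1$ with probability $z$. The average falls from about $1$ to about $0$ as $z$ grows from $0$ to order $1/n$. We show that a short expansion with little cancellation keeps this average small for complex $z$, which rules out so fast a fall.

For $z\in\mathbb C$, define weights on $\{0,1\}^2$ by

$$\mu_z(1,1)=z,\qquad\mu_z(1,0)=\mu_z(0,1)=\tfrac16-z,\qquad\mu_z(0,0)=\tfrac23+z.$$

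They form a probability distribution for $z\in[0,1/6]$. Write

$$\langle M\rangle_z=\sum_{y,v}M(y,v)\prod_{i=1}^n\mu_z(y_i,v_i),\qquad (f\otimes g)(y,v)=f(y)g(v).$$

**Lemma A.2.** *Let $0<\delta\le1$, $p=1+\delta$ and $r=10^{-5}\delta$. For all $f,g:\{0,1\}^n\to\mathbb C$ and all complex $z$ with $|z|\le r$,*

$$|\langle f\otimes g\rangle_z|\le\big\langle|f\otimes g|^p\big\rangle_{30r}^{1/p}.$$

*Proof.* See Section B.1. ∎

**Lemma A.3.** *Let $r,z_0>0$ and $H\ge0$. Suppose a polynomial $F$ satisfies $|F|\le e^H$ on $\{|z|\le r\}$ and $|F(z)|\le1$ for real $z$ with $z_0\le z\le r$. Then $\log|F(0)|\le\frac4\pi H\sqrt{z_0/r}$.*

*Proof.* See Section B.2. ∎

*Proof (Theorem A.1).* Choose a square submatrix of $M$ of order $\operatorname{rank}M$ with the largest absolute determinant. By Cramer's rule, every column of $M$ is a combination of the selected columns with coefficients in $[-1,1]$. Since $|M|\le4/3$, this is an expansion with at most $N$ terms and cancellation at most $4N/3$. We may therefore use an expansion with cancellation at most $\kappa'=\min\{\kappa,4N/3\}$. Set

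$$A=\log\frac{2\kappa'}{3\epsilon},\qquad A'=\log\frac N\epsilon,\qquad\lambda=\log\frac{2(1-\epsilon)}{3\epsilon}.$$

Since $\kappa'\ge M(0,0)\ge1-\epsilon$ and $\epsilon\le1/3$,

$$\tfrac14\log\frac1\epsilon\le\log\frac4{9\epsilon}\le\lambda\le A\le\log\frac{\min\{\kappa,N\}}\epsilon\le A'. \tag{9}$$

Apply Lemma A.2 with $\delta=A/A'$. By Hölder's inequality, for $|z|\le r$,

$$|\langle M\rangle_z|\le\sum_j\big\langle|f_j\otimes g_j|^p\big\rangle_{30r}^{1/p}\le N^{1-1/p}\Big\langle\sum_j|f_j\otimes g_j|^p\Big\rangle_{30r}^{1/p}\le N^\delta\kappa'.$$

The polynomial $F(z)=\frac2{3\epsilon}\langle M\rangle_z$ thus satisfies $|F|\le e^{A+\delta A'}=e^{2A}$ on this disc.

For real $z\in[0,r]$, the weights are probabilities and $\langle D\rangle_z=(1-z)^n$. Hence $|\langle M\rangle_z-(1-z)^n|\le\epsilon$. This gives $\log|F(0)|\ge\lambda$. It also gives $|F(z)|\le1$ for $z_0\le z\le r$, where

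$$z_0=\frac{\log(2/\epsilon)}n\le\frac{2\log(1/\epsilon)}n.$$

Lemma A.3 yields $\lambda\le\frac8\pi A\sqrt{z_0/r}$. Squaring and substituting $r=10^{-5}A/A'$, we obtain

$$AA'\ge\frac{\pi^2\lambda^2}{64\cdot10^5z_0}\ge\frac{\pi^2}{2048\cdot10^5}\,n\log\frac1\epsilon .$$

Together with (9), this proves the theorem. ∎

We will use the following consequence of the reflection principle. For $a>0$,

$$\mathbb P\Big(\max_{\tau\le1/2}\sigma W_i(\tau)\ge a\Big)=\mathbb P\Big(\min_{\tau\le1/2}\sigma W_i(\tau)\le-a\Big)\le e^{-a^2/\sigma^2}. \tag{10}$$

*Proof (Theorem 4.1).* For $y,v\in\{0,1\}^n$, take $x_i(y)=1-\frac34y_i$, $u=v$ and $t=1/2$.

If $y_iv_i=0$, the mean path $x_i-u_i\tau$ stays at least $1/4$ until time $1/2$. By (10), agent $i$ fails with probability at most $e^{-1/(16\sigma^2)}\le\epsilon/(3n)$. If $y_iv_i=1$, the mean path ends at $-1/4$, and the agent survives with at most this probability. A union bound gives

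$$|s_v(x(y),\tfrac12)-D(y,v)|\le\epsilon/3$$

for every $\Gamma$. Apply Theorem A.1 with error $4\epsilon/3$ to $f_j(y)=\phi_j(x(y),\frac12)$ and $g_j(v)=c_j(v)$. Since $\log\frac3{4\epsilon}\ge\frac34\log\frac1\epsilon$, we obtain (7) with $c=3\cdot10^{-8}$. ∎

*Proof (Corollary 4.2).* For part 1, bound the minimum in (7) by $N$. In part 2, $\kappa\le1+\epsilon$, so $\log(\kappa/\epsilon)\le2\log(1/\epsilon)$. In part 3, at any given point the perturbations can produce both values $\tilde s_u\pm\eta\sum_j|c_j\phi_j|$. Both are within $\epsilon$ of $s_u$, so $\kappa/\epsilon\le1/\eta$. Substitute these bounds in (7). ∎

### A.2 Sparse B-Splines (Theorem 4.4 and Corollary 4.5)

We need to know that small changes of the path and the horizon rarely change the outcome. Set

$$\theta=\min\{t_0,\sigma^2\},\qquad\gamma=\theta\Big(\frac\epsilon{12n}\Big)^2,\qquad h_0=\Big(\frac{\epsilon\gamma}{24n}\Big)^2.$$

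**Lemma A.4.** *Let $X$ solve (1) with $|b_i|\le1$. Let $X'$ be a continuous process with $\sup_{\tau\le1}\|X'(\tau)-X(\tau)\|_\infty\le\gamma/2$ almost surely. Let $t\in[t_0,1]$ and $t'\in[0,1]$ satisfy $|t-t'|\le h_0$. Then the probability that all coordinates of $X'$ stay positive on $[0,t']$ is within $\epsilon/2$ of $s_u(x,t)$.*

*Proof.* See Section B.3. ∎

Let $\ell$ be the least integer greater than $d$ for which the width $h$ in (4) satisfies

$$h\le h_0,\qquad(1+L)e^Lh\le\gamma/4. \tag{11}$$

Then $\ell\le C(n/(\epsilon\sigma))^6$.

*Proof (Theorem 4.4).* Fix $u$.

**Localization.** For an initial state $\xi$, define the Picard iterates

$$X^{[0]}=\xi+\sigma W,\qquad X^{[\nu+1]}(\tau)=\xi+\int_0^\tau b(X^{[\nu]};u)\,d\tau'+\sigma W(\tau).$$

By induction, $X^{[\nu]}(\tau)$ is within $L^\nu\tau^{\nu+1}/(\nu+1)!$ of the solution started at $\xi$, in the maximum norm. Also, $X_i^{[\nu]}$ depends on $\xi$ through a deterministic set of at most $\Delta^\nu$ coordinates. Let $\rho$ be the least nonnegative integer with $L^\rho/(\rho+1)!\le\gamma/4$. Then $\rho\le C\Lambda/\log\Lambda$, so $\Delta^\rho\le G$.

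Divide the agents into $k$ groups of size at most $\lceil n/k\rceil$. Let $Y_a(\xi,t')$ indicate that some coordinate of $X^{[\rho]}$ in group $a$ is nonpositive at some time in $[0,t']$. Put $V=k^{-1}\sum_aY_a$. Then $V=0$ if $X^{[\rho]}$ is safe until $t'$, and $V\in[1/k,1]$ otherwise.

**A polynomial test for safety.** For $k=1$, take $q=1$ and $P(w)=1-w$. For $k\ge2$, take

$$q=\Big\lceil\tfrac12\sqrt k\log\frac4\epsilon\Big\rceil,\qquad P(w)=\frac{T_q\big(\frac{k+1-2kw}{k-1}\big)}{T_q\big(\frac{k+1}{k-1}\big)},$$

where $T_q$ is the Chebyshev polynomial. The denominator is at least

$$\frac12\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^q\ge\frac12e^{2q/\sqrt k}\ge\frac2\epsilon.$$

In both cases, $P(0)=1$, $|P|\le\epsilon/2$ on $[1/k,1]$, and $q\le2\sqrt k\log(1/\epsilon)$. Write $P(w)=\sum_\nu p_\nu w^\nu$. All roots of $P$ are positive, so its coefficients alternate in sign, and

$$\sum_\nu|p_\nu|=P(-1)\le T_q(7)\le14^q\le\epsilon^{-6\sqrt k}. \tag{12}$$

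**Control points.** For $j\in\{1,\dots,\ell\}^n$, write $\xi_j=(\xi_{j_1},\dots,\xi_{j_n})$. Set $\mathsf C_{j,l}=0$ if some $j_i=1$, and $\mathsf C_{j,l}=\mathbb E\,P(V(\xi_j,\xi_l))$ otherwise. In either case, $\mathsf C_{j,l}$ is within $\epsilon/2$ of the probability that $X^{[\rho]}$, started at $\xi_j$, is safe until time $\xi_l$. Define

$$\tilde s_u(x,t)=\sum_{j,l}\mathsf C_{j,l}\,B_l(t)\prod_iB_{j_i}(x_i).$$

Suppose the basis function with index $(j,l)$ is nonzero at $(x,t)\in\Omega$. By (4), (11) and Grönwall's inequality, $X^{[\rho]}$ started at $\xi_j$ stays within $e^Lh+\gamma/4\le\gamma/2$ of the solution started at $x$. Lemma A.4 gives $|\mathsf C_{j,l}-s_u(x,t)|\le\epsilon$. Since $\tilde s_u(x,t)$ is a convex combination of these control points, it is $\epsilon$-accurate.

**Sparse expansion.** For $j\in\{2,\dots,\ell\}^n$,

$$\mathsf C_{j,l}=\sum_{\nu=0}^q\frac{p_\nu}{k^\nu}\sum_{a_1,\dots,a_\nu=1}^k\mathbb E\big[Y_{a_1}\cdots Y_{a_\nu}\big](\xi_j,\xi_l).$$

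Each expectation lies in $[0,1]$ and depends on at most $m=\min\{n,q\lceil n/k\rceil\Delta^\rho\}$ entries of $j$. Assign each term to an $m$-element set $S$ containing the corresponding agents. This gives

$$\mathsf C_{j,l}=\sum_Sc_{S,j|_S,l},\qquad\sum_S\max_{j,l}|c_{S,j,l}|\le\sum_\nu|p_\nu|.$$

Because $1-B_1=B_2+\dots+B_\ell$, we have $\tilde s_u=\sum c_{S,j,l}\phi_{S,j,l}$. For each $S$, the functions $\phi_{S,j,l}$ are nonnegative with sum at most one. Hence (12) bounds $\kappa$. The size bound follows from $\log N\le(m+1)\log(n\ell)$ and $m\le4Gn\log(1/\epsilon)/\sqrt k$.

For $k=1$ we have $m=n$, so there is only one set $S$. The coefficients are then $\mathsf C_{j,l}\in[0,1]$, and $\kappa\le1$. ∎

*Proof (Corollary 4.5).* For fixed $\epsilon$ and $K\ge2$, we have $\log(K/\epsilon)=O(\log K)$. The lower bound follows from (7) and part 1 of Corollary 4.2. For the upper bound, apply Theorem 4.4 with $d=L=\Delta=1$. Take the largest $k\le n$ with $\epsilon^{-6\sqrt k}\le K$, or $k=1$ if there is none. Then $\kappa\le K$ and $\sqrt k=\Omega(\min\{\sqrt n,\log K\})$, while $\Lambda=O(\log n)$. ∎

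### A.3 Nonlinear Decoders (Theorems 4.6, 4.8 and 4.9)

We use the main theorem of Razborov & Sherstov (2010). For $y,v\in\{0,1\}^{k\times k^2}$, let

$$E(y,v)=\bigwedge_{a=1}^k\ \bigvee_{i=1}^{k^2}(y_{ai}\wedge v_{ai}).$$

Every real matrix that is negative where $E$ is true and positive where $E$ is false has rank $2^{\Omega(k)}$.

*Proof (Theorem 4.6).* Take $t=1/2$. The failure probability of an agent with drift $-1$ is continuous in its initial state. It is at least $1/2$ at $x=1/2$. By (10), it is at most $e^{-1/(4\sigma^2)}\le1/(2k)$ at $x=1$. It therefore equals $1/k$ at some $x^*\in[1/2,1)$.

Start agent $i$ of group $a$ at $x^*$ if $y_{ai}=1$, and at $1$ otherwise. Set $u=v$. If a group has an agent with $y_{ai}=v_{ai}=1$, that agent's path is the lowest in the group, so the group fails with probability exactly $1/k$. Otherwise all its mean paths stay at least $1/2$, and it fails with probability at most $1/(2k)$.

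The groups are independent. The safety probability is therefore $(1-1/k)^k$ when $E$ is true, and at least $(1-1/k)^{k-1}(1-1/(2k))$ when $E$ is false. The gap is at least $1/(2ek)>2\epsilon$.

Fix $v$. After changing the signs of the $c_j(v)$ if needed, we may assume that $\psi_v$ is nondecreasing. The ratio in (8) is then strictly smaller at every $y$ with $E$ true than at every $y$ with $E$ false. Choose a number $\vartheta_v$ strictly separating these two finite sets of values. The matrix

$$\sum_{j=1}^N\big(c_j(v)-\vartheta_vw_j(v)\big)\phi_j(x(y),\tfrac12)$$

has the required sign pattern and rank at most $N$. ∎

*Proof (Theorem 4.8).* Choose $\ell$ by (11). Let $\upsilon_1,\dots,\upsilon_\ell$ be the equispaced grid on $[0,1]$, whose spacing is at most $h$. Let $H_1,\dots,H_\ell$ be its piecewise linear hat functions.

Draw $R=\lceil2\epsilon^{-2}\log(4\ell^{2n+1})\rceil$ independent copies of $W$. Let $Z_{a,l,i,j,o}$ indicate that, under copy $a$, agent $i$ survives until time $\xi_l$ when started at $\xi_j$ with parameter $\upsilon_o$. This is well defined because the drifts are uncoupled. For $j,o\in\{1,\dots,\ell\}^n$, the average

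$$\frac1R\sum_a\prod_iZ_{a,l,i,j_i,o_i} \tag{13}$$

has mean $s_{\upsilon_o}(\xi_j,\xi_l)$. By Hoeffding's inequality, it deviates from this mean by more than $\epsilon/2$ with probability at most $2e^{-R\epsilon^2/2}$. A union bound gives a realization for which all $\ell^{2n+1}$ averages are within $\epsilon/2$ of their means. Fix it, and set

$$c_{a,l,i,j}(u)=\sum_oZ_{a,l,i,j,o}H_o(u_i).$$

These outputs lie in $[0,1]$ and vanish for $j=1$. They are affine functions of the hidden units $\max\{0,u_i-\upsilon_o\}$.

Expanding (6) writes $\tilde s_u(x,t)$ as a convex combination of the averages (13), at grid points within $h$ of $(x,u,t)$ in every coordinate. By Grönwall's inequality and (11), the path for such a grid point is within $\gamma/4$ of the path for $(x,u)$. Lemma A.4 shows that each of these averages is within $\epsilon$ of $s_u(x,t)$. ∎

*Proof (Theorem 4.9).* There is an absolute constant $c_1>0$ such that, for every large even $n$, some 3-regular graph on $n$ vertices has at least $c_1|S|$ edges leaving every vertex set $S$ with $|S|\le n/2$ (Bollobás, 1988). On this graph define

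$$b_i(x)=-\chi\Big(\max_{j\sim i}x_j\Big),\qquad\chi(w)=\min\{1,\max\{0,8w-6\}\}.$$

Thus $\chi=0$ below $3/4$ and $\chi=1$ above $7/8$.

At least $c_1n/3$ edges join $I$ to $I^c$. For any edge, at most 12 others meet it or are joined to it by an edge. Greedy selection therefore gives an induced matching $(i_a,j_a)$, $1\le a\le n'$, with $i_a\in I$, $j_a\in I^c$ and $n'\ge c_1n/39$.

Given $y,v\in\{0,1\}^{n'}$, start $i_a$ at $1/4$ if $y_a=1$, and start $j_a$ at $1$ if $v_a=1$. Call the agents started at $1$ *high*. Start all remaining agents at $5/8$. By (10), with probability at least $1-\epsilon/3$, we have $|\sigma W_i|<1/8$ on $[0,1/2]$ for all $i$. We work on this event.

The drifts are nonpositive, so agents that are not high stay below $3/4$. No two high agents are adjacent, so they have zero drift and stay above $7/8$. Hence the neighbors of high agents have drift $-1$, and all other agents have drift $0$.

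An agent started at $5/8$ survives until time $1/2$ with either drift. An agent started at $1/4$ fails exactly when it has a high neighbor. Since the matching is induced, that neighbor can only be its partner. Consequently, $|s(x,\frac12)-D(y,v)|\le\epsilon/3$. Here $x_I$ depends only on $y$, and $x_{I^c}$ only on $v$. Apply Theorem A.1 in dimension $n'$, as in the proof of Theorem 4.1. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.2

**One coordinate.** For $f=(f_0,f_1)\in\mathbb C^2$, write $f_*=(f_0+f_1)/2$ and $f'=f_1-f_0$, and likewise for $g$. Then

$$\langle f\otimes g\rangle_z=\tfrac13(f_*g_0+f_0g_*+f_0g_0)+zf'g'. \tag{14}$$

Choose $\zeta$ with $\zeta^2=z/r$, so that $|\zeta|\le1$. Define a random pair of linear functionals by

$$(\alpha f,\beta g)=\begin{cases}(f_*,\,g_0)&\text{with probability }1/3,\\(f_0,\,g_*)&\text{with probability }1/3,\\(f_0,\,g_0)&\text{with probability }1/3-r,\\(f_0+\zeta f',\ g_0+\zeta g')&\text{with probability }r/2,\\(f_0-\zeta f',\ g_0-\zeta g')&\text{with probability }r/2.\end{cases}$$

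By (14), $\mathbb E[\alpha f\cdot\beta g]=\langle f\otimes g\rangle_z$. We claim that

$$\mathbb E|\alpha f\cdot\beta g|^p\le\big\langle|f\otimes g|^p\big\rangle_{30r}. \tag{15}$$

Put $w_\pm=(f_0\pm\zeta f')(g_0\pm\zeta g')$, and define

$$\begin{aligned}
J(f)&=\tfrac12(|f_0|^p+|f_1|^p)-|f_*|^p\ \ge0,\\
U&=\tfrac12(|w_+|^p+|w_-|^p)-|f_0g_0|^p,\\
Q&=(|f_1|^p-|f_0|^p)(|g_1|^p-|g_0|^p).
\end{aligned}$$

By (14), the right side of (15) minus the left side equals

$$\tfrac13\big(J(f)|g_0|^p+J(g)|f_0|^p\big)+r(30Q-U). \tag{16}$$

The claim is trivial if $f$ or $g$ is zero. By homogeneity and symmetry, we may assume

$$|f_0|+|f'|=|g_0|+|g'|=1,\qquad a:=|f'|\ge|g'|.$$

Then $|w_\pm|\le1$, so $U\le1$.

*Case 1: $|g'|\ge3/4$.* Here $|f_0|,|g_0|\le1/4$ and $|f_1|,|g_1|\ge1/2$. Each factor of $Q$ is at least $2^{-p}-4^{-p}\ge3/16$. Thus $30Q>1\ge U$, and (16) is nonnegative.

*Case 2: $|g'|<3/4$.* Here $|g_0|^p\ge1/16$. The function $\tau\mapsto|f_0+\tau f'|^p$ is continuously differentiable on $[0,1]$. Wherever $f_0+\tau f'\neq0$, its second derivative is at least

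$$p(p-1)|f_0+\tau f'|^{p-2}a^2\ge\delta a^2,$$

because $p\le2$ and $|f_0+\tau f'|\le1$. Hence $J(f)\ge\delta a^2/8$. The function $|w|^p$ is $2$-Lipschitz on the unit disc, so $|Q|\le4a^2$.

We also have $U\le25a^2$. This follows from $U\le1$ if $a\ge1/5$. If $a<1/5$, then $\omega:=|f_0g_0|\in[16/25,1]$, and

$$\tfrac12(|w_+|^2+|w_-|^2)=|f_0g_0+\zeta^2f'g'|^2+|\zeta|^2|f_0g'+f'g_0|^2\le(\omega+a^2)^2+4a^2\le\omega^2+7a^2.$$

Concavity of the power $p/2$ gives

$$U\le(\omega^2+7a^2)^{p/2}-\omega^p\le7a^2\omega^{p-2}\le11a^2.$$

In Case 2, (16) is therefore at least $a^2(\delta/384-145r)$. This is nonnegative because $r=10^{-5}\delta$, which proves (15).

**Many coordinates.** Let $(\alpha_i,\beta_i)$ be independent copies of $(\alpha,\beta)$. Independently of these, draw independent pairs $(y_i,v_i)$ from $\mu_{30r}$. For $0\le i\le n$, obtain the number $f^{(i)}$ from $f$ by applying $\alpha_1,\dots,\alpha_i$ in the first $i$ variables and evaluating the rest at $y_{i+1},\dots,y_n$. Define $g^{(i)}$ in the same way with $\beta$ and $v$.

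Condition on all random variables with index other than $i$, and apply (15) in the $i$th variable. This gives

$$\mathbb E|f^{(i)}g^{(i)}|^p\le\mathbb E|f^{(i-1)}g^{(i-1)}|^p.$$

Moreover, $\mathbb E[f^{(n)}g^{(n)}]=\langle f\otimes g\rangle_z$. This holds by independence when $f$ and $g$ are products of one-variable functions, and then in general by bilinearity. Jensen's inequality now gives

$$|\langle f\otimes g\rangle_z|^p\le\mathbb E|f^{(n)}g^{(n)}|^p\le\mathbb E|f^{(0)}g^{(0)}|^p=\big\langle|f\otimes g|^p\big\rangle_{30r}.\qquad∎$$

### B.2 Proof of Lemma A.3

If $z_0\ge r$, the claim follows from $|F(0)|\le e^H$. Otherwise, rescale to the unit disc and set $a=z_0/r<1$.

The map $\Psi(w)=4w/(1+w)^2$ takes the disc conformally onto $\mathbb C\setminus[1,\infty)$. Hence $w\mapsto\sqrt{1-\Psi(w)/\Psi(a)}$ takes the disc with the slit $[a,1)$ removed onto the right half-plane. It sends $0$ to $1$, and the unit circle to $\{\mathrm iy:|y|\ge(1-a)/(2\sqrt a)\}$. The harmonic measure of the circle at $0$ is therefore

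$$\frac2\pi\arctan\frac{2\sqrt a}{1-a}=\frac4\pi\arctan\sqrt a\le\frac4\pi\sqrt a.$$

The subharmonic function $\log|F(rw)|$ is at most $H$ on the circle and at most $0$ on the slit. The maximum principle gives the claim. ∎

### B.3 Proof of Lemma A.4

Let $M_i=\min_{\tau\le t}X_i(\tau)$. We first bound the probability that $|M_i|\le\gamma$.

Let $\tau_i$ be the smaller of $t-\theta$ and the first time at which $X_i\le\gamma$. If $|M_i|\le\gamma$, the window $[\tau_i,\tau_i+\theta]\subset[0,t]$ contains a time at which $X_i\le\gamma$. The minimum of $X_i$ over this window then lies in $[-\gamma,\gamma]$. Call this last event $\mathcal E_i$.

Use Girsanov's theorem to remove the drift of $X_i$ on the window. Under the resulting measure $\mathbb Q$, the process $(X_i(\tau_i+\cdot)-X_i(\tau_i))/\sigma$ is a standard Brownian motion on $[0,\theta]$, independent of the past. Since $|b_i|\le1$,

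$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]\le e^{\theta/\sigma^2}\le e.$$

Under $\mathbb Q$, the minimum over the window has density at most $\sqrt{2/\pi}/(\sigma\sqrt\theta)\le1/\theta$. By the Cauchy–Schwarz inequality,

$$\mathbb P(|M_i|\le\gamma)\le\sqrt{e\,\mathbb Q(\mathcal E_i)}\le3\sqrt{\gamma/\theta}=\frac\epsilon{4n}.$$

Next let $O_i$ be the oscillation of $X_i$ between $t$ and $t'$. Then $\mathbb EO_i\le h_0+2\sigma\sqrt{h_0}\le3\sqrt{h_0}$. Markov's inequality gives

$$\mathbb P(O_i>\gamma/2)\le\frac{6\sqrt{h_0}}\gamma=\frac\epsilon{4n}.$$

With probability at least $1-\epsilon/2$, we therefore have $|M_i|>\gamma$ and $O_i\le\gamma/2$ for every $i$. On this event, $\min_{\tau\le t'}X_i'(\tau)$ is within $\gamma$ of $M_i$ and has the same sign. The two safety events thus agree with probability at least $1-\epsilon/2$. ∎
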